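# Moment Matching Before Steady State: Minimax Limits for Periodically Driven Wiener Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how accurately a nonlinear moment can be learned from $n$ output samples with Gaussian noise, collected in a window $[0,T]$ that contains the transient. The systems consist of stable linear dynamics and an unknown output map in the unit ball of the Reproducing Kernel Hilbert Space used by Moreschini, Scandella, Astolfi, and Parisini. The signal generator is linear, with period $P$ and largest angular frequency $\bar\nu$, and the error is measured along its orbit. For $T$ bounded away from zero and $T=O(\log n)$, the minimax mean square error is governed by the effective horizon $\Theta=T+(\log\log n)^2/(2\pi\bar\nu)$. For symmetric dynamics of unknown order and decay rate at least $\lambda$, the error is $\exp(-(2+o(1))\kappa\Theta)$ when $T=o(\log n)$, where $\kappa=(2/P)\operatorname{arccosh}e^{\lambda P/2}$. When $T\sim\theta\log n$, it is $n^{-1+o(1)}$ if and only if $\theta$ reaches an explicit threshold. For known dynamics and initial state with a single excited mode $e^{-\lambda t}$, the negative logarithm of the error is asymptotic to $\min\{\log n,\lambda\Theta^2/P\}$. Thus a fixed window allows consistent estimation in both classes, but no polynomial rate, even for systems of order three. Regularized least squares with an added transient kernel attains all these exponents.**

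***Index Terms*— Model reduction, moment matching, kernel methods, transient response, minimax lower bounds**

## I. Introduction

The moment of a stable nonlinear system describes its steady-state response to a signal generator [2]. An experiment lasts a finite time, so it never observes this response exactly. One can reduce the resulting error by waiting longer, or by measuring more and extrapolating the transient away. For slow systems, it matters how far the second option can replace the first.

**Main Objective:** We seek the best accuracy that any estimator of the moment can reach with $n$ noisy samples in $[0,T]$, together with a kernel-based estimator that reaches it.

**State of the Art:** Estimation of moments from data was introduced in [3]. Moreschini, Scandella, Astolfi, and Parisini [1] treat noisy data by Tikhonov regularization in a Reproducing Kernel Hilbert Space (RKHS). Their finite-sample bound [1, Th 4] contains the average of the sampled transient, which in general does not vanish when a fixed window is sampled more densely. They observe the effect of the transient numerically and propose, as future work, to include it in the optimization problem.

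For linear systems, joint estimation of transient and steady-state quantities is well developed. See [4] for Gaussian process models with a transient term, [5] for unknown initial conditions, and [6] for a recent distributionally robust method. Our additive kernel follows the idea of [4].

Extrapolation to a limit is classical. We use Richardson extrapolation [7] and Chebyshev acceleration [8], applied to samples one period apart, as in the computation of periodic steady states of circuits [9]. Their noise-free rates are known. Perturbations lead to regularized or constrained Chebyshev problems [10], [11]. The constrained problem is solved in [11] near the two extremes of the constraint and bounded in between.

Extrapolation of analytic functions from inexact values is studied in [12]–[14]. In particular, [14] quantifies the loss of accuracy along a strip of fixed width, and we iterate an estimate of this type over strips of decreasing width. The duality behind one of our lower bounds comes from optimal recovery [15]. To our knowledge, none of these works gives the minimax error for a nonlinear moment in the presence of a transient.

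**Contributions:** We consider Wiener systems, that is, linear dynamics followed by a static nonlinearity, which we take in the RKHS of [1]. The generator is linear and periodic, and the error is measured along its orbit. We prove the following.

- *An exchange rate between data and time.* In two classes of systems with symmetric dynamics, $n$ samples are worth $(\log\log n)^2/(2\pi\bar\nu)$ additional units of time, to leading order.
- *An obstruction of low order.* No estimator has a polynomial rate in a fixed window. This holds already for order three, with everything known except the output map.
- *The critical duration.* For symmetric dynamics of unknown order, we find the smallest $\theta$ such that $T\sim\theta\log n$ permits the error $n^{-1+o(1)}$.
- *An optimal estimator.* On these classes, the worst-case error of the estimator of [1], with uniform samples over whole periods, stays above a multiple of $T^{-2}$. Adding a transient kernel yields the optimal exponents.

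**Organization:** Section II gives the preliminaries and Section III states the problem. Section IV defines the estimator. Section V contains the main results and their proofs. Section VI evaluates the constants on an example, and Section VII concludes.

## II. Preliminaries

### A. Main Notations

The Euclidean norm is $|\cdot|$, the imaginary unit is $\mathrm i$, and $\log^+x=\max\{\log x,0\}$. We write $a_n\sim b_n$ if $a_n/b_n\to1$. Positive constants $c$ and $C$ may change between occurrences. They may depend on the fixed data of the problem and on an auxiliary parameter $\varepsilon$. They do not depend on $n$, $T$, the sampling times, or the unknown system and its order.

### B. The RKHS

Fix $\gamma>0$. Let $\mathcal H_N$ be the RKHS on $\mathbb R^N$ with kernel

$$K_N(x,x')=(x^\top x')\,e^{-\gamma|x-x'|^2}. \tag{1}$$

This is the kernel [1, Eq (18)] with $p=1$, as used in the experiments of [1].

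Its elements are $h=e^{-\gamma|x|^2}F$, with $|h|_{\mathcal H_N}=\|F\|$. Here $\|\cdot\|$ is the norm associated with the kernel $\sum_{m\ge1}(2\gamma)^{m-1}(x^\top x')^m/(m-1)!$. This norm is invariant under orthogonal changes of coordinates, and the nonconstant monomials form an orthogonal basis. We use the same norm for complex coefficients. For $x\in\mathbb R^N$ and $v_1,\dots,v_m\in\mathbb C^N$,

$$|F(x)|\le\|F\|\,|x|e^{\gamma|x|^2},\qquad \Big\|\prod_{l=1}^m v_l^\top x\Big\|^2\le\frac{(m-1)!}{(2\gamma)^{m-1}}\prod_{l=1}^m|v_l|^2. \tag{2}$$

These bounds follow from the reproducing property and the product rule for kernels [16].

### C. Moments of Wiener Systems

The signal generator has order $d=2r$ and equations

$$\dot\omega=S\omega,\quad u=L\omega,\quad \omega(0)=\omega_0,\qquad S=\bigoplus_{l=1}^r\begin{bmatrix}0&m_l\nu\\-m_l\nu&0\end{bmatrix}. \tag{3}$$

**Assumption 1.** *The numbers $1=m_1<\dots<m_r$ are integers, $\nu>0$, the pair $(L,S)$ is observable, and the $l$-th block of $\omega_0$ has norm $\varrho_l>0$ for every $l$.*

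Put $P=2\pi/\nu$, $\bar m=m_r$, and $\bar\nu=\bar m\nu$. The generator **G1** of [1] satisfies Assumption 1.

The system has state $x(t)\in\mathbb R^N$, scalar input and output, and equations

$$\dot x=-Ax+Bu,\qquad y=h(x),\qquad x(0)=x_0, \tag{4}$$

with $-A$ Hurwitz. Let $\Pi$ solve $\Pi S=-A\Pi+BL$, and put $\delta=x_0-\Pi\omega_0$. Then $x(t)=\Pi\omega(t)+e^{-At}\delta$, and the moment is $W(\omega)=h(\Pi\omega)$. Any estimate $\widehat W$ is the moment of the model $\dot\xi=S\xi+\Delta(u-L\xi)$, $\bar y=\widehat W(\xi)$, where $S-\Delta L$ is Hurwitz [2].

If $A=\operatorname{diag}(a_j)$, the rows of $\Pi$ are

$$\Pi_j=B_jL(a_jI+S)^{-1}. \tag{5}$$

Any $d$ such rows with distinct $a_j$ and nonzero $B_j$ are independent. Indeed, clearing denominators in a nontrivial linear relation would give $Lp(S)=0$ for a nonzero polynomial $p$ of degree less than $d$, contradicting observability.

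### D. Two Classical Results

We use standard facts on subharmonic functions [17] and the following two results.

*Two-point bound* [18, Sec 2.2 and Th 2.2]. Suppose that two distributions of the data have Kullback–Leibler divergence at most $C$, and that the corresponding parameters are at distance $\beta$. Then every estimator has mean square error at least $c\beta^2$ under one of them, where $c>0$ depends only on $C$.

*Siciak's theorem* [19], [20, App B]. Let $E\subset\mathbb C$ be compact and nonpolar, and let $Q:E\to\mathbb R$ be continuous. Let $V(z)$ be the supremum of $v(z)$ over subharmonic functions on $\mathbb C$ with $v\le\log^+|\cdot|+O(1)$ and $v\le Q$ on $E$. Then, for every $z$,

$$V(z)=\lim_{M\to\infty}\frac1M\log\sup\{|p(z)|:\ \deg p\le M,\ |p|\le e^{MQ}\text{ on }E\}.$$

## III. Problem Statement

Fix $\lambda>0$. All systems satisfy $|B|\le1$, $|x_0|\le1$, and $|h|_{\mathcal H_N}\le1$. We consider three nested classes.

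- $\mathcal C_{\rm dis}$: the order $N$ is arbitrary and $A+A^\top\succeq2\lambda I$.
- $\mathcal C_{\rm sym}$: the order $N$ is arbitrary and $A=A^\top\succeq\lambda I$, as for a linear RC network in suitable coordinates.
- $\mathcal C_{\rm one}$: only $h$ is unknown. The triple $(A,B,x_0)$ is fixed, with $N\ge d+1$, $A=A^\top\succeq\lambda I$, $(A,B)$ controllable, and $A\delta=\lambda\delta\ne0$.

For a sinusoidal input, $\mathcal C_{\rm one}$ can have order three.

The data are

$$z_i=y(t_i)+e_i,\qquad t_i\in[0,T],\qquad i=1,\dots,n. \tag{6}$$

**Assumption 2.** *The times $t_i$ are deterministic. The $e_i$ are independent centered Gaussian variables with fixed variance $\Sigma^2>0$.*

For a class $\mathcal C$, the minimax error is

$$\mathcal R(\mathcal C)=\inf_{t_1,\dots,t_n}\ \inf_{\widehat W}\ \sup_{\mathcal C}\ \mathbb E\Big[\frac1P\int_0^P|\widehat W(\omega(t))-W(\omega(t))|^2dt\Big], \tag{7}$$

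where $\widehat W$ ranges over all estimators. This is weak moment matching in expectation [1], measured along the orbit of the generator.

*Remark 1.* The restriction to the orbit is necessary. Take $N=d$, $\Pi$ invertible, and $\delta=0$. A small multiple of $F(x)=x_1(|\Pi^{-1}x|^2-|\omega_0|^2)$ gives zero output and a nonzero moment. Hence no estimator is consistent on $\mathcal C_{\rm sym}$ in the Lebesgue $\mathcal L_2$ norm on a neighborhood of the origin, which is the norm written in [1].

*Remark 2.* For each order, systems with a minimal linearization are dense in each class. Our lower bounds compare two systems at a time, whose samples and moments depend continuously on $(A,B,x_0,h)$. They therefore remain valid if a minimal linearization is required.

The asymptotic results use the following condition.

**Assumption 3.** *The duration $T=T(n)$ satisfies $T\ge T_0$ for a fixed $T_0>0$, and $T=O(\log n)$.*

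They are expressed through

$$q=e^{-\lambda P},\qquad \kappa=\frac2P\operatorname{arccosh}e^{\lambda P/2},\qquad D_n=\frac{(\log\log n)^2}{2\pi\bar\nu},\qquad \Theta=T+D_n. \tag{8}$$

Note that $\kappa>\lambda$ and $\kappa P=\operatorname{arccosh}(2/q-1)$.

## IV. A Kernel-Based Estimator with a Transient Term

In this section $t_i=iT/n$. We first record the cost of ignoring the transient.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, that $T$ is a positive integer multiple of $P$, and that $n\ge T$. For every deterministic regularization weight $\rho>0$, the estimator [1, Eq (15)] with kernel $K_d$ has worst-case error at least $cT^{-2}$ on $\mathcal C_{\rm one}$.*

To remove this floor, we use on $(0,\infty)$ the kernel

$$K(t,t')=K_{\rm ss}(t,t')\big(1+K_{\rm tr}(t,t')\big),\qquad K_{\rm ss}(t,t')=e^{-\tilde\gamma|\omega(t)-\omega(t')|^2}. \tag{9}$$

The constant $\tilde\gamma$ is sufficiently large, as specified in Lemma 2. The transient kernel is

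$$K_{\rm tr}(t,t')=\begin{cases}\displaystyle\sum_{a=1}^\infty e^{-a\lambda(t+t')}=\frac1{e^{\lambda(t+t')}-1}&\text{for }\mathcal C_{\rm one},\\[2ex] \displaystyle(1+tt')\int_\lambda^\infty e^{-a(t+t')}da=\frac{(1+tt')e^{-\lambda(t+t')}}{t+t'}&\text{for }\mathcal C_{\rm sym}.\end{cases} \tag{10}$$

Let $\mathcal K$ be the RKHS of $K$. Functions in the RKHS of $K_{\rm ss}$ are $P$-periodic, while those in the RKHS of $K_{\rm ss}K_{\rm tr}$ tend to zero. Thus $\mathcal K$ is the orthogonal sum of these spaces, and we write $f=f_{\rm ss}+f_{\rm tr}$. Define

$$\hat f=\arg\min_{f\in\mathcal K}\ \sum_{i=1}^n|z_i-f(t_i)|^2+|f|_{\mathcal K}^2. \tag{11}$$

By the representer theorem, $\hat f=\sum_i\hat c_iK(\cdot,t_i)$, where $\hat c=([K(t_i,t_j)]+I)^{-1}z$. The estimated moment is

$$\widehat W(\omega)=\frac{|\omega|^2}{|\omega_0|^2}\sum_{i=1}^n\hat c_i\,e^{-\tilde\gamma|\omega-\omega(t_i)|^2}. \tag{12}$$

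It satisfies $\widehat W(\omega(t))=\hat f_{\rm ss}(t)$ and $\widehat W(0)=0$. Its construction uses only $\lambda$, $\gamma$, and the generator.

## V. Analysis of the Minimax Error

We state the results first and collect the proofs in Section V-A.

**Theorem 1** (One Known Mode)**.** *Suppose that Assumptions 1–3 hold. Then*

$$\log\frac1{\mathcal R(\mathcal C_{\rm one})}\sim\min\Big\{\log n,\ \frac\lambda P\,\Theta^2\Big\},$$

*and the estimator (12) attains this exponent.*

In a fixed window the error is therefore $\exp(-(1+o(1))\lambda D_n^2/P)$. It tends to zero even if the window is shorter than one period, but more slowly than every negative power of $n$. The obstruction comes from the nonlinearity: with linear $h$, this would be a finite-dimensional regression problem.

**Theorem 2** (Unknown Order)**.** *Suppose that Assumptions 1–3 hold and that $T=o(\log n)$. Then*

$$\log\frac1{\mathcal R(\mathcal C_{\rm sym})}\sim2\kappa\Theta,$$

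*and the estimator (12) attains this exponent.*

The same horizon $\Theta$ appears in both theorems. The contribution $D_n$ of the data depends on neither the noise variance nor the kernel width.

For longer experiments, noise competes directly with the transient. For $\theta>0$, define

$$\alpha(\theta)=\sup\Big\{v(1):\ v\text{ subharmonic on }\mathbb C,\ \ v\le0\text{ on }[0,q],\ \ v(z)\le1+\frac{2\theta}P\log^+|z|\Big\}. \tag{13}$$

**Theorem 3** (Critical Duration)**.** *Suppose that Assumptions 1 and 2 hold and that $T\sim\theta\log n$ with $\theta>0$. Then the following hold.*

**R31.** *$\mathcal R(\mathcal C_{\rm sym})=n^{-\alpha(\theta)+o(1)}$, and the estimator (12) attains this exponent.*

**R32.** *With $\operatorname{AGM}$ denoting the arithmetic–geometric mean, $\alpha(\theta)=1$ if and only if*

$$\theta\ge\theta^\star:=\frac{P\operatorname{AGM}(1,q)}{\pi(1-q)}. \tag{14}$$

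Waiting until $e^{-\lambda t}$ falls to $n^{-1/2}$ takes time $(\log n)/(2\lambda)$. Since $2\lambda\theta^\star\to2/\pi$ as $\lambda P\to0$, optimal processing shortens this wait by the factor $2/\pi$ in the limit of slow systems, and no further.

Finally, a stability margin alone does not allow consistency in a fixed window.

**Proposition 2.** *Under Assumptions 1 and 2, $\mathcal R(\mathcal C_{\rm dis})\ge ce^{-2\lambda T}$ for all $n$ and $T$.*

### A. Proofs of the Main Results

#### 1) Instrumental results

Lemma 1 expresses harmonics as polynomials in the state. Lemmas 2–5 concern the estimator and apply to both choices in (10). Lemmas 6 and 7 serve the lower bounds.

**Lemma 1.** *Suppose that a matrix $G$ satisfies $Gx(t)=G\Pi\omega(t)=\omega(t)$ for all $t$. There are polynomials $Z_k$ in $Gx$, $k\in\mathbb Z$, with $Z_{-k}=\overline{Z_k}$ and $Z_k(x(t))=Z_k(\Pi\omega(t))=e^{\mathrm ik\nu t}$, such that for all $v\in\mathbb R^N$ and integers $a\ge0$,*

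$$\|(v^\top x)^aZ_k\|\le(C|v|)^a\sqrt{a!}\;e^{\psi(k)},\qquad \psi(k):=\frac{|k|\log^+|k|}{2\bar m}+C_\psi(1+|k|). \tag{15}$$

*The constant $C_\psi>0$ depends only on the norm of $G$, on $\gamma$, and on the generator.*

*Proof.* By Assumption 1, $e^{\pm\mathrm i\nu t}$ and $e^{\pm\mathrm i\bar\nu t}$ are complex linear forms in $\omega(t)$. For $k=\bar mj+b>0$ with $0\le b<\bar m$, multiply $j$ copies of the form giving $e^{\mathrm i\bar\nu t}$ and $b$ copies of the form giving $e^{\mathrm i\nu t}$. For $k=0$, multiply the two forms giving $e^{\pm\mathrm i\nu t}$. Take conjugates for $k<0$.

Then $Z_k$ is a product of $m$ forms, with $1\le m\le|k|/\bar m+\bar m+1$. Apply (2) and $(a+m)!\le2^{a+m}a!\,m!$. □

In $\mathcal C_{\rm one}$, controllability implies that $A$ has simple eigenvalues and that $B$ has no zero entry in the eigenbasis. By (5), the rows of $\Pi$ at which $\delta$ vanishes have rank $d$. Hence $[\Pi\ \ \delta]$ has a left inverse. This provides a matrix $G$ for Lemma 1 and a real linear form $\xi$ with

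$$\xi(x(t))=e^{-\lambda t},\qquad \xi(\Pi\omega)=0. \tag{16}$$

**Lemma 2.** *If $\tilde\gamma$ is sufficiently large in terms of $\lambda$, $\gamma$, and the generator, then every output in the class satisfies $|y|_{\mathcal K}\le C$ and $y_{\rm ss}(t)=W(\omega(t))$.*

*Proof.* Use an orthonormal eigenbasis of $A$, so that $x_j(t)=\Pi_j\omega(t)+\delta_je^{-a_jt}$. For $R\ge1$, give a series $\sum c_{a,k}e^{(-a+\mathrm ik\nu)t}$ the submultiplicative norm $\sum|c_{a,k}|R^{|k|/\bar m}$.

Since $S$ is skew-symmetric, (5) gives $|\Pi_j|\le|B_j||L|/\lambda$. Thus $x_j$ has norm at most $RX_j$, where $X_j=C|B_j|+|\delta_j|$ and $|X|\le C$.

Write $h=e^{-\gamma|x|^2}F$, and let $F^\#$ be obtained by replacing the coefficients of $F$ with their absolute values. By orthogonality, $\|F^\#\|\le1$. Substituting $x(t)$ into the power series of $h$ and using (2), we obtain

$$y(t)=\sum_{a,k}c_{a,k}e^{(-a+\mathrm ik\nu)t},\qquad \sum_{a,k}|c_{a,k}|R^{|k|/\bar m}\le e^{\gamma R^2|X|^2}F^\#(RX)\le e^{C_1R^2}.$$

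The terms with $a=0$ sum to $W(\omega(t))$. The other exponents satisfy $a\ge\lambda$, and they are multiples of $\lambda$ in $\mathcal C_{\rm one}$. With $j=\lfloor|k|/\bar m\rfloor$ and $R^2=\max\{j,1\}$,

$$\sum_a|c_{a,k}|\le Ce^{C_1j}/\sqrt{j!}\,.$$

On the other hand,

$$K_{\rm ss}(t,t')=e^{-2\tilde\gamma|\omega_0|^2}\prod_{l=1}^re^{2\tilde\gamma\varrho_l^2\cos(m_l\nu(t-t'))}=\sum_kb_ke^{\mathrm ik\nu(t-t')}.$$

Expansion in complex exponentials produces only nonnegative coefficients, so $b_k\ge c(\tilde\gamma\varrho_r^2)^j/j!$. The function $e^{\mathrm ik\nu t}$ has norm $b_k^{-1/2}$ in the complexified RKHS of $K_{\rm ss}$.

Each decaying exponential $e^{-at}$ that occurs has norm at most one in the RKHS of $K_{\rm tr}$. For the first kernel in (10) this is immediate. For the second, any finite sum $\Phi(a)=\sum_lp_le^{-a\tau_l}$ with $\tau_l>0$ satisfies

$$\sup_{a\ge\lambda}|\Phi(a)|^2\le\int_\lambda^\infty\big(|\Phi|^2+|\Phi'|^2\big)da=\sum_{l,l'}p_l\overline{p_{l'}}K_{\rm tr}(\tau_l,\tau_{l'}), \tag{17}$$

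which is the criterion for that norm bound.

The product rule now gives $|y|_{\mathcal K}\le\sum_{a,k}|c_{a,k}|b_k^{-1/2}$. This sum is uniformly bounded if $\tilde\gamma\varrho_r^2>e^{2C_1}$. □

Define

$$\mathcal B_n=\Big\{f\in\mathcal K:\ |f|_{\mathcal K}\le1,\ \sum_{i=1}^nf(iT/n)^2\le1\Big\},\qquad \mu_n=\sup_{f\in\mathcal B_n}\sup_t|f_{\rm ss}(t)|.$$

**Lemma 3.** *The worst-case error of the estimator (12) is at most $C\mu_n^2$.*

*Proof.* Let $\mathcal Sf=(f(t_i))_i$ and $\mathcal Q=\mathcal S^*\mathcal S+I$. Then $\hat f-y=\mathcal Q^{-1}(\mathcal S^*e-y)$. If $\ell\in\mathcal K$ represents the functional $f\mapsto f_{\rm ss}(t)$, then

$$\mathbb E\langle\ell,\hat f-y\rangle^2=\Sigma^2|\mathcal S\mathcal Q^{-1}\ell|^2+\langle\mathcal Q^{-1}\ell,y\rangle^2\le\max\{\Sigma^2,|y|_{\mathcal K}^2\}\,\langle\ell,\mathcal Q^{-1}\ell\rangle.$$

The last factor equals $\sup\{\langle\ell,f\rangle^2:\langle f,\mathcal Qf\rangle\le1\}$, which is at most $\mu_n^2$. Use Lemma 2 and average over a period. □

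Fix $\varepsilon\in(0,1)$ and put $\tau_0=T_0/4$. Let $\eta_n$ be the supremum of $|f(t)|$ over $f\in\mathcal B_n$ and $2\tau_0\le t\le(1-\varepsilon)\Theta$. The next lemma shows that smallness on the samples extends almost to the effective horizon.

**Lemma 4.** *Under Assumption 3, for large $n$,*

$$\log(1/\eta_n)\ge\min\{(\tfrac12-o(1))\log n,\ \Theta^3\}.$$

*Proof.* The expansion of $K_{\rm ss}$ and the formulas (10) give feature maps that are holomorphic for $\operatorname{Re}t>0$. Hence each $f\in\mathcal B_n$ extends holomorphically, with

$$|f(t)|\le K(t,\bar t)^{1/2}\le\exp\big(C_0e^{2\bar\nu|\operatorname{Im}t|}\big),\qquad\operatorname{Re}t\ge\tau_0. \tag{18}$$

I. *Inside the window.* By Cauchy's estimates, each derivative of $f$ is uniformly bounded on $[2\tau_0,\infty)$. Comparing $f(t)$ with the next sample gives

$$\int_{2\tau_0}^Tf^2\le2T/n+CT^3/n^2\le CT/n.$$

Fix an integer $J\ge1$. On an interval of length $b$, Taylor's formula and equivalence of norms on polynomials of degree less than $J$ give

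$$\sup|f|\le C_J\big(b^{-1/2}|f|_{\mathcal L_2}+b^J\sup|f^{(J)}|\big).$$

Take $b=n^{-1/(2J)}$. Since $J$ is arbitrary, $|f|\le n^{-1/2+o(1)}$ on $[2\tau_0,T]$, uniformly over $\mathcal B_n$. This proves the lemma if $T>(\log\log n)^3$, because then $(1-\varepsilon)\Theta\le T$ for large $n$.

II. *One step beyond the window.* Suppose that $|f|\le e^{-E}$ on $[2\tau_0,t']$, where $t'\ge T_0$ and $E>0$. For $b\ge1$, the map

$$\zeta(t)=\frac{\sinh\big(\pi(t-t'+2\tau_0)/(2b)\big)}{\sinh(\pi\tau_0/b)}$$

sends the half-strip $\{\operatorname{Re}t>t'-2\tau_0,\ |\operatorname{Im}t|<b\}$ conformally onto the right half-plane. The image of $[t'-\tau_0,t']$ contains $[1/2,1]$.

The harmonic measure of $[1/2,1]$ at a real point $\zeta\ge1$ is at least $c/\zeta$. This follows from continuity on $[1,2]$ and Harnack's inequality in $\operatorname{Re}\zeta>1$. Moreover, $\zeta(t'+D)\le Cbe^{\pi D/(2b)}$. The two-constants theorem and (18) give

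$$\log|f(t)|\le-\frac{cE}{b}e^{-\pi D/(2b)}+C_0e^{2\bar\nu b},\qquad t'\le t\le t'+D. \tag{19}$$

III. *Iteration.* Fix an integer $J>2/\varepsilon$ and put $E_j=(\frac13\log n)^{1-j/J}$. Step I gives $|f|\le e^{-E_0}$ on $[2\tau_0,T]$. For $1\le j<J$, define $b^{(j)}$ and $D^{(j)}$ by

$$C_0e^{2\bar\nu b^{(j)}}=E_j,\qquad \frac{cE_{j-1}}{b^{(j)}}e^{-\pi D^{(j)}/(2b^{(j)})}=2E_j.$$

By (19), the $j$-th step extends the interval by $D^{(j)}$ and leaves the bound $e^{-E_j}$. We have

$$D^{(j)}\sim\frac{1-j/J}{J}\,\frac{(\log\log n)^2}{\pi\bar\nu},\qquad \sum_{j=1}^{J-1}D^{(j)}\sim\Big(1-\frac1J\Big)D_n.$$

Thus $\eta_n\le\exp(-(\frac13\log n)^{1/J})$ for large $n$. If $T\le(\log\log n)^3$, this is eventually smaller than $e^{-\Theta^3}$. □

Let $\mathcal X=\{q,q^2,\dots\}$ for $\mathcal C_{\rm one}$ and $\mathcal X=[0,q]$ for $\mathcal C_{\rm sym}$. Put

$$M=\big\lfloor((1-\varepsilon)\Theta-2\tau_0)/P\big\rfloor-1\sim(1-\varepsilon)\Theta/P.$$

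**Lemma 5.** *For large $n$ and every complex polynomial $p$ of degree at most $M$,*

$$|p(1)|\,\mu_n\le CM^2\Big(\eta_n\max_{|z|=1}|p(z)|+\sup_{\mathcal X}|p|\Big). \tag{20}$$

*Proof.* Write $p(z)=\sum_jp_jz^j$. For $f\in\mathcal B_n$ and $t\in[2\tau_0,2\tau_0+P]$, periodicity gives

$$p(1)f_{\rm ss}(t)=\sum_jp_jf(t+jP)-\sum_jp_jf_{\rm tr}(t+jP).$$

The first sum has modulus at most $(M+1)\eta_n\max_{|z|=1}|p|$. Since $K_{\rm ss}(t+jP,t+lP)=1$, the squared modulus of the second is at most

$$\sum_{j,l}p_j\overline{p_l}K_{\rm tr}(t+jP,t+lP).$$

For $\mathcal C_{\rm one}$, this equals $\sum_{a\ge1}e^{-2a\lambda t}|p(q^a)|^2\le C\sup_{\mathcal X}|p|^2$.

For $\mathcal C_{\rm sym}$, it is the integral in (17) with $\Phi(a)=e^{-at}p(e^{-aP})$. Markov's inequality gives $|zp'(z)|\le2M^2\sup_{\mathcal X}|p|$ on $[0,q]$. The integral is therefore at most $CM^4\sup_{\mathcal X}|p|^2$. □

Let $v_0$ be the continuous function on the closed unit disc that equals $0$ on $[0,q]$, equals $1$ on the unit circle, and is harmonic elsewhere.

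**Lemma 6.** *Under Assumptions 1 and 2, for large $n$ and all $T>0$,*

$$\log\frac1{\mathcal R(\mathcal C_{\rm sym})}\le\alpha\Big(\frac T{\log n}\Big)\log n+2\kappa D_n+C\log\log n.$$

*Proof.* Fix arbitrary sampling times in $[0,T]$.

I. *A transient that hides a constant.* Fix a diagonal block of order $d$ with distinct decay rates at least $\lambda$. Choose its input vector $B^0$ with nonzero entries, so small that $|B^0|\le1/2$ and $|\Pi^0\omega_0|\le1/2$. Start this block at $\Pi^0\omega_0$. By (5), $\Pi^0$ is invertible. Lemma 1 provides polynomials $Z_k$ in the state of this block, with a fixed function $\psi$.

Define the half-lines $\Gamma_k=[\lambda,\infty)+\mathrm ik\nu$. Let $\mathcal T$ be the convex set of finite sums

$$\tau(t)=\sum_j\operatorname{Re}(c_je^{-s_jt}),\qquad s_j\in\Gamma_{k_j},\qquad \sum_jw_j\le1,\quad w_j:=|c_j|e^{\psi(k_j)}.$$

Suppose that $\beta\in(0,1]$ and $\tau\in\mathcal T$ satisfy

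$$\sum_{i=1}^n(\beta+\tau(t_i))^2<1. \tag{21}$$

For each nonzero $c_j$, append a state with $\dot\xi_j=-(\operatorname{Re}s_j)\xi_j$ and $\xi_j(0)=\sqrt{w_j}/2$. The full initial state has norm at most one. Set

$$F=\beta Z_0+\sum_j\frac{\xi_j}{\xi_j(0)}\operatorname{Re}(c_jZ_{-k_j}).$$

The summands are orthogonal, so (15) gives $\|F\|^2\le C+C\sum_jw_j\le C$.

For a small fixed $c$, the maps $h_\pm=\pm ce^{-\gamma|x|^2}F$ therefore define two systems in $\mathcal C_{\rm sym}$. Their outputs are $\pm ce^{-\gamma|x(t)|^2}(\beta+\tau(t))$, so by (21) their data have bounded Kullback–Leibler divergence. On the orbit their moments are $\pm c\beta e^{-\gamma|\Pi^0\omega|^2}$. By the two-point bound, every estimator has worst-case error at least $c\beta^2$.

II. *Duality.* Suppose instead that no $\tau\in\mathcal T$ satisfies (21). Separation from the open unit ball gives a unit vector $\varpi\in\mathbb R^n$ with

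$$\sum_i\varpi_i(\beta+\tau(t_i))\ge1\qquad\text{for all }\tau\in\mathcal T.$$

Put $\Phi_0(s)=\sum_i\varpi_ie^{-st_i}$. Choosing $\tau$ with a single term shows that $\beta\Phi_0(0)\ge1+e^{-\psi(k)}|\Phi_0(s)|$ for $s\in\Gamma_k$. The entire function $\Phi=\Phi_0/(\beta\Phi_0(0))$ thus satisfies

$$\Phi(0)=\frac1\beta,\qquad|\Phi|\le e^{\psi(k)}\text{ on }\Gamma_k,\qquad|\Phi(s)|\le\sqrt n\,e^{T\max\{0,-\operatorname{Re}s\}}. \tag{22}$$

III. *Harmonic measure of the half-lines.* Let $U=\mathbb C\setminus\bigcup_k\Gamma_k$. Let $g$ be the bounded harmonic function on $U$ with boundary value $\min\{\psi(k),\frac12\log n\}$ on $\Gamma_k$. It is nonnegative and extends continuously to $\mathbb C$.

The map

$$\varphi(\zeta)=\lambda-\frac2P\log\cosh\frac{P\zeta}2$$

sends the right half-plane conformally onto $U$. Indeed, $e^{-P\varphi(\zeta)}=q\cosh^2(P\zeta/2)$, and both this function and $s\mapsto e^{-Ps}$ on $U$ are universal coverings of $\mathbb C\setminus[0,q]$.

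We have $\varphi(\kappa)=0$, and $\Gamma_k$ corresponds to the boundary interval $\{\mathrm ib:|b+k\nu|<\nu/2\}$. For $k\ne0$, the harmonic measure of $\Gamma_k$ at $0$ is therefore

$$\frac1\pi\int_{|b+k\nu|<\nu/2}\frac{\kappa\,db}{\kappa^2+b^2}=\frac\kappa{\pi\nu k^2}+O(k^{-4}).$$

Bound the boundary values by $\psi(k)$ for $|k|\le\log n$ and by $\frac12\log n$ otherwise. This gives

$$g(0)\le\frac\kappa{\pi\bar\nu}\sum_{1\le k\le\log n}\frac{\log k}k+C\log\log n\le\kappa D_n+C\log\log n. \tag{23}$$

IV. *Conclusion.* The function $v_1=\max\{\log|\Phi|-g,0\}$ is continuous, nonnegative, subharmonic on $U$, and zero on every $\Gamma_k$. It is therefore subharmonic on $\mathbb C$. By (22) and the maximum principle for bounded functions,

$$v_1(s)\le\tfrac12(\log n)\,v_0(e^{-Ps}),\qquad\operatorname{Re}s\ge0.$$

Let $v$ be the upper semicontinuous regularization of

$$z\mapsto\frac2{\log n}\sup\{v_1(s):e^{-Ps}=z\},\qquad z\ne0.$$

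It is subharmonic and bounded near $0$, so it extends subharmonically to $\mathbb C$. It is at most $v_0$ on the disc, hence at most $0$ on $[0,q]$. By (22), it also satisfies the growth condition in (13) with $\theta=T/\log n$. Consequently,

$$\log(1/\beta)\le g(0)+v_1(0)\le g(0)+\tfrac12\alpha(T/\log n)\log n.$$

Choose $\beta$ so that $\log(1/\beta)$ exceeds the last expression by one. Then (21) must hold for some $\tau\in\mathcal T$. Step I and (23) prove the claim. □

The last lemma constructs a function with a very thin left tail and a rapidly decaying Fourier transform. Trade-offs of this kind go back to Ingham [21]. We need one with the sharp constant.

**Lemma 7.** *For every $\varepsilon\in(0,1)$ there is a smooth real function $\chi$, with Gaussian decay and $\int\chi=1$, that has the following properties. For $a\ge0$ and $b,t\in\mathbb R$, the transform $\hat\chi(a,b):=\int\chi(t)e^{(a-\mathrm ib)t}dt$ and the function $\chi$ satisfy*

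$$|\hat\chi(a,b)|\le\exp\Big(\varepsilon a^2-\frac{1+\varepsilon/4}{2\bar\nu}|b|\log^+|b|+C(1+a+|b|)\Big), \tag{24}$$

$$\sum_{j\in\mathbb Z}|\chi(t+jP)|e^{a(t+jP)}\le e^{\varepsilon a^2+C(1+a)}. \tag{25}$$

*Moreover, for large $n$,*

$$\sum_{j\ge0}|\chi(t-jP)|\le C/n\qquad\text{whenever }t\le-(1+\varepsilon)D_n. \tag{26}$$

*Proof.* Put $c_1=(1+\varepsilon/2)/(2\pi\bar\nu)$ and $c_2=(1+\varepsilon/4)/(2\pi\bar\nu)$. With the principal logarithm, define

$$\chi_0(t)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=\sigma}\exp\big(st+c_1s\log^2s\big)\,ds,\qquad\sigma\ge1.$$

For $s=\sigma+\mathrm ib$,

$$\operatorname{Re}(s\log^2s)\le\sigma\log^2|s|-2|b|\,|\arg s|\log|s|. \tag{27}$$

For bounded $\sigma$, the right side is $-\pi|b|\log|b|+O(\log^2|b|)$ as $|b|\to\infty$. Hence $\chi_0$ is entire and independent of $\sigma$. It is real on $\mathbb R$, and it is not identically zero by Fourier inversion. Taking $\sigma=1$ and maximizing $|b||\operatorname{Im}t|-\pi c_2|b|\log|b|$ over $b$ gives

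$$|\chi_0(t)|\le C\exp\big(\operatorname{Re}t+Ce^{|\operatorname{Im}t|/(\pi c_2)}\big). \tag{28}$$

As $\sigma\to\infty$, the right side of (27) is at most $(1+o(1))\sigma\log^2\sigma-|b|$, uniformly in $b$. For $|b|\le\sigma\log\sigma$, this follows from $\log|s|\sim\log\sigma$. For $|b|>\sigma\log\sigma$, it follows from $|\arg s|\ge3/2$ and $\sigma\log|s|\le2|b|$. Therefore, for real $t$,

$$|\chi_0(t)|\le C\exp\big(\sigma t+(c_1+o(1))\sigma\log^2\sigma\big).$$

Taking $\sigma=\log n$ shows that $|\chi_0(t)|\le1/n$ for $t\le-(1+\varepsilon)D_n$ and large $n$.

Choose a real $t_*$ with $\chi_0(t_*)\ne0$. For a sufficiently large fixed $\Lambda\ge1/(4\varepsilon)$, the function $\chi_0(t)e^{-\Lambda(t-t_*)^2}$ has nonzero integral. Normalize it to obtain $\chi$. The preceding estimate gives (26), and (28) gives (25).

Finally, shift the integral defining $\hat\chi$ to the line $\operatorname{Im}t=-H\operatorname{sgn}b$, with $H\ge0$. By (28),

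$$|\hat\chi(a,b)|\le\exp\big(\varepsilon a^2+C(1+a)+\Lambda H^2-|b|H+Ce^{H/(\pi c_2)}\big).$$

The choice $H=\pi c_2\log^+|b|$ proves (24). □

#### 2) Proof of Theorem 1

*Upper bound on the error.* Apply (20) to the Richardson polynomial $p(z)=\prod_{a=1}^M(z-q^a)$. It satisfies

$$p(1)\ge c,\qquad\max_{|z|=1}|p|\le C,\qquad\sup_{\mathcal X}|p|\le q^{M(M+1)/2}.$$

By Lemmas 3 and 4, the negative logarithm of the worst-case error is at least

$$(1-o(1))\min\{\log n,\ (1-\varepsilon)^2\lambda\Theta^2/P\}.$$

The estimator does not depend on $\varepsilon$, so we may let $\varepsilon\to0$.

*Lower bound on the error.* The two maps $h_\pm=\pm cn^{-1/2}e^{-\gamma|x|^2}Z_0$ give $\mathcal R(\mathcal C_{\rm one})\ge c/n$.

For the other bound, fix $0<\varepsilon<\min\{1,P/(4\lambda)\}$. Take $\chi$ from Lemma 7 and put $\Theta'=T+(1+\varepsilon)D_n$. Euler's identity gives

$$Q(z):=\prod_{j\ge0}(1-q^jz)=\sum_{a\ge0}Q_az^a,\qquad Q_a=\frac{(-1)^aq^{a(a-1)/2}}{\prod_{j=1}^a(1-q^j)}.$$

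Define

$$f(t)=\sum_{j\in\mathbb Z}Q(q^{-j})\,\chi(t+jP-\Theta').$$

We have $Q(q^{-j})=0$ for $j\ge0$ and $0<Q(q^{-j})<1$ for $j<0$. Hence (26) gives

$$|f(t)|\le C/n,\qquad0\le t\le T. \tag{29}$$

We now realize $f$ as a function of the state. Expand $Q$ in its power series. The resulting double sum converges absolutely by (25). Poisson summation in $j$ yields

$$f(t)=\sum_{a\ge0}\sum_{k\in\mathbb Z}c_{a,k}e^{-a\lambda t}e^{\mathrm ik\nu t},\qquad c_{a,k}=\frac{Q_a}P\,e^{(a\lambda-\mathrm ik\nu)\Theta'}\,\hat\chi(a\lambda,k\nu).$$

In particular, $c_{0,0}=1/P$.

With $\xi$ from (16), put $F=\sum_{a,k}c_{a,k}\xi^aZ_k$, which is real. We bound its norm term by term using (15) and (24). The sum over $k$ converges because $(1+\varepsilon/4)\nu/(2\bar\nu)>1/(2\bar m)$. Absorbing $C^a\sqrt{a!}$ into $Ce^{\varepsilon\lambda^2a^2}$ gives

$$\|F\|\le C\sum_{a\ge0}\exp\Big(-\Big(\frac{\lambda P}2-2\varepsilon\lambda^2\Big)a^2+a\lambda\Theta'\Big)\le C\exp\Big(\frac{\lambda\Theta'^2}{2P-8\varepsilon\lambda}\Big)=:\frac1\beta,$$

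where we take $C\ge1$.

The maps $h_\pm=\pm\beta e^{-\gamma|x|^2}F$ are therefore admissible. Since $F(x(t))=f(t)$, (29) shows that their data have bounded divergence for any sampling times. The function $F(\Pi\omega(t))$ has mean $1/P$, so their moments are at distance at least $c\beta$. The two-point bound gives

$$\log\frac1{\mathcal R(\mathcal C_{\rm one})}\le\frac{\lambda(1+\varepsilon)^2\Theta^2}{P-4\varepsilon\lambda}+C.$$

Let $n\to\infty$ and then $\varepsilon\to0$. □

#### 3) Proof of Theorem 2

Let $p$ be the Chebyshev polynomial of degree $M$, evaluated at $2z/q-1$. Then

$$\sup_{[0,q]}|p|=1,\qquad p(1)=\cosh(\kappa PM),\qquad\max_{|z|=1}|p|\le C^M.$$

Since $\Theta\to\infty$ and $\Theta=o(\log n)$, Lemma 4 gives $\eta_nC^M\le1$ for large $n$. By (20), $\mu_n\le CM^2e^{-\kappa PM}$. Lemma 3 and $\varepsilon\to0$ give the upper bound on the error.

Every function admissible in (13) is at most $2\theta/P$ times the Green function of $\mathbb C\setminus[0,q]$ with pole at infinity. At $1$, that Green function equals $\operatorname{arccosh}(2/q-1)=\kappa P$. Thus $\alpha(\theta)\le2\kappa\theta$, and Lemma 6 gives

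$$\log(1/\mathcal R(\mathcal C_{\rm sym}))\le2\kappa\Theta+C\log\log n=(2\kappa+o(1))\Theta.\qquad\square$$

#### 4) Proof of Theorem 3

*Claim R31.* The function $\alpha$ is nonnegative and nondecreasing. Scaling an admissible function by a factor less than one shows that $\alpha(\theta)/\theta$ is nonincreasing. Hence $\alpha$ is continuous, and Lemma 6 gives $\mathcal R(\mathcal C_{\rm sym})\ge n^{-\alpha(\theta)-o(1)}$.

Apply Siciak's theorem to the union of $[0,q]$ and the unit circle, with weight $0$ on the interval and $P/(2\theta)$ on the circle. By (13), $V(1)\ge P\alpha(\theta)/(2\theta)$. Since $M\sim(1-\varepsilon)\theta(\log n)/P$, there are polynomials of degree at most $M$ with

$$\sup_{[0,q]}|p|\le1,\qquad\max_{|z|=1}|p|\le n^{(1-\varepsilon)/2+o(1)},\qquad|p(1)|\ge n^{(1-\varepsilon)\alpha(\theta)/2-o(1)}.$$

Lemmas 3–5 bound the error by $n^{-(1-\varepsilon)\alpha(\theta)+o(1)}$. Let $\varepsilon\to0$.

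*Claim R32.* On the unit disc slit along $[0,q]$, consider the differential

$$\frac{dz}{\sqrt{z(z-q)(1-qz)}},$$

with the square root positive on $(q,1)$. It is purely imaginary along the slit. On the circle $z=e^{\mathrm i\phi}$, it equals $\mathrm i\,d\phi/|1-qz|$. The real part of its integral from $q$ is therefore single-valued and equals $Iv_0$, where

$$I=\int_q^1\frac{dz}{\sqrt{z(z-q)(1-qz)}}=\int_0^{\pi/2}\frac{d\phi}{\sqrt{q^2\cos^2\phi+\sin^2\phi}}=\frac\pi{2\operatorname{AGM}(1,q)}.$$

For the second equality, use the symmetry $z\mapsto1/z$ to write $I$ as half the integral over $[q,1/q]$, and substitute $z=q\cos^2\phi+q^{-1}\sin^2\phi$. The third equality is Gauss's formula.

The radial derivative of $v_0$ on the circle is thus $1/(I|1-qz|)$. Its maximum is attained at $z=1$ and equals $2\theta^\star/P$.

Let $\tilde v$ equal $v_0$ on the disc and $1+(2\theta/P)\log|z|$ outside. If $\theta\ge\theta^\star$, its radial derivative has a nonnegative jump across the circle. It is also subharmonic across the slit, where it attains its minimum. Hence $\tilde v$ is admissible in (13), and $\alpha(\theta)=1$.

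If $\theta<\theta^\star$, every admissible $v$ still satisfies $v\le\tilde v$, by the maximum principle. Averaging over the circle of radius $b$ about $1$ gives

$$\alpha(\theta)\le1-\frac{2(\theta^\star-\theta)}{\pi P}\,b+O(b^2),$$

which is less than one for small $b$. □

#### 5) Proofs of Propositions 1 and 2

For Proposition 1, $K_d(\omega(t),\omega(t'))$ is a $P$-periodic function of $t-t'$. The Gram matrix is thus circulant and has the constant vector as an eigenvector. The period average of the estimate is consequently $\beta n^{-1}\sum_iz_i$, for a deterministic $\beta\ge0$ that does not depend on $h$.

For $h=ce^{-\gamma|x|^2}\xi$, the moment is zero and $y(t)\ge ce^{-\lambda t}$. Since $n\ge T\ge P$, the sample mean of $y$ is at least $c/T$, so the error is at least $c\beta^2/T^2$.

For $h=ce^{-\gamma|x|^2}Z_0$, the moment has mean at least $c$ and the output is bounded. The error is then at least $\max\{c-C\beta,0\}^2$. Whatever the value of $\beta$, one of the two bounds is at least $cT^{-2}$. □

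For Proposition 2, repeat Steps I and II of Lemma 6, allowing all $s_j$ with $\operatorname{Re}s_j\ge\lambda$ and setting $w_j=|c_j|$. Realize each term by a planar state $\xi_j\in\mathbb C$ with $\dot\xi_j=-s_j\xi_j$ and $\xi_j(0)=\sqrt{w_j}/2$. The function

$$F=\beta Z_0+\sum_j\operatorname{Re}(c_j\xi_j)/\xi_j(0)$$

has bounded norm, so Step I produces two systems in $\mathcal C_{\rm dis}$.

In Step II we now obtain $|\Phi|\le1$ on $\operatorname{Re}s\ge\lambda$. The function $\Phi(s)e^{T(s-\lambda)}$ is bounded on $\operatorname{Re}s\le\lambda$, so the Phragmén–Lindelöf principle gives $1/\beta=\Phi(0)\le e^{\lambda T}$. Thus (21) has a solution for $\beta=e^{-\lambda T}/2$, and the claim follows. □

## VI. An Example

Consider the linearization of the 25-state RC ladder of [1, Sec VI], followed by an unknown output map in the unit ball of $\mathcal H_{25}$ and driven by **G1**. The matrix $A$ is symmetric, and

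$$\lambda=164\sin^2(\pi/102)\approx0.156\ {\rm s}^{-1},\qquad P=1/6\ {\rm s},\qquad\bar\nu=84\pi\ {\rm s}^{-1}.$$

For the class $\mathcal C_{\rm sym}$ with these parameters, the constants are as follows.

| Quantity | Waiting for the transient to decay | Minimax value |
|---|---|---|
| Decay rate of the root mean square error, for $D_n\ll T\ll\log n$ | $\lambda\approx0.156\ {\rm s}^{-1}$ | $\kappa\approx1.94\ {\rm s}^{-1}$ |
| Duration needed for the error $n^{-1+o(1)}$ | $3.21\log n$ s | $2.05\log n$ s |

The extension of the horizon is $D_n\approx(\log\log n)^2/1658$ seconds, which is below $7$ ms at $n=10^{12}$. These numbers evaluate leading asymptotic terms and are not finite-sample guarantees.

## VII. Conclusions and Future Perspectives

For Wiener systems with symmetric dynamics and a periodic linear generator, we have found the minimax exponents for learning the moment along the orbit from a window that contains the transient. Including the transient in the kernel, as suggested in [1], removes an error floor of order $T^{-2}$ and attains these exponents. The lower bounds show that this is the limit of such improvements: in a fixed window the sample size acts only through $(\log\log n)^2$, and for unknown order a nearly parametric error requires a duration of $(\theta^\star-o(1))\log n$.

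The results identify leading terms in the logarithm of the error and leave its lower-order factors open. They do not cover nonlinear state equations, such as the diode ladder itself, or nonlinear and quasi-periodic generators. Finding the effective horizon in those cases is the natural next problem.
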